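\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{The limits of weighted garbling\\under private monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the weighted garbling order of Kim and Obara, which ranks public monitoring structures for patient players, extends to private monitoring. We study belief-free equilibria of repeated games with finitely many actions and signals and with public randomization, and we replace the experiment through which one player observes a hidden outcome. With two players, the replacement preserves all limit equilibrium payoffs in every game if and only if the old experiment is a weighted garbling of the new one. With three or more players, it does so if and only if the old experiment is a \emph{Blackwell} garbling of the new one. Hence no relaxation of the Blackwell order is valid for all three-player games. We also show that monotonicity in weighted garbling returns when every player can statistically identify every opponent's action and an interiority condition holds. This rests on an exact formula for the limit belief-free payoff set with three or more players and nonvanishing noise.
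\end{abstract}

\noindent\textbf{Keywords:} Belief-free equilibrium, Blackwell order, private monitoring, repeated games, weighted garbling

\noindent\textbf{JEL Classification Numbers:} C73, D82

\section{Introduction}

This paper studies which improvements in private monitoring are sure to benefit patient players. For public monitoring, Kim and Obara (2025) give a condition much weaker than Blackwell's (1953). An experiment is a \emph{weighted garbling} of another if it is obtained by reweighting the signals of the latter and then adding noise. Under a full-dimensionality condition, they show that the limit set of perfect public equilibrium payoffs is monotone in this order. Patient players therefore care about how informative a signal is when it arrives, and not about how often it arrives. Kim and Obara close by proposing the same inquiry for belief-free equilibria under private monitoring. We determine how far their result extends in that direction for repeated games with public randomization.

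Our main result concerns the simplest change in monitoring. Player 1 observes a hidden outcome through an experiment $F$. We replace $F$ by $F'$, leaving the payoffs and the other players' signals as they are, and ask when this preserves all limit belief-free payoffs in every game. With two players, the exact condition is that $F$ be a weighted garbling of $F'$. With three or more players, the exact condition is that $F$ be a Blackwell garbling of $F'$ (Theorem \ref{thm:main}). For \emph{every} pair that violates Blackwell's condition, we construct a three-player game in which one equilibrium under $F$ has a higher total payoff, by a fixed margin, than all belief-free equilibria under $F'$ at all discount factors. This can happen even when $F'$ is a greatest element of the weighted garbling order.

The reason is as follows. To exploit a rare signal, the players scale up continuation payoff differences when it arrives. In a belief-free equilibrium, a player's continuation payoff cannot depend on her own signal. So the arrival of player 1's signal can scale up everyone's continuation payoff except hers. With three players, an efficient scheme may offset the punishment of players 2 and 3 by a reward to player 1. The punishment can then be scaled up, but the reward cannot. Our construction makes this constraint tight enough to force all the weights to equal one.

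The loss can be the entire gain from cooperation. We exhibit a three-player Prisoners' Dilemma with voting and conditionally independent binary signals in which the gain vanishes when each signal becomes strictly more accurate but arrives only half the time. For any given probability of missing a signal, there is a version with correlated signals in which the best total payoff falls from almost the efficient level to that of mutual defection (Proposition \ref{prop:pd}).

Our second result shows where the failure stops. Suppose that there are at least three players and that each has an unbiased estimator of each opponent's action. Under an interiority condition, we characterize the limit belief-free payoff set and deduce that it is monotone in weighted garbling (Theorem \ref{thm:formula}). The noise may be large and correlated, and there is no cheap talk. Reweighting enters the proof too: it turns noisy messages, sent through actions, into exact incentives.

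\bigskip
\noindent\textbf{Related Literature}
\medskip

The closest work is Kim and Obara (2025), which builds on Kandori's (1992) monotonicity theorem for the Blackwell order. Kim and Obara (2026) characterize weighted garbling through decision problems. Xia (2026) shows that the same cone order ranks experiments in moral hazard with risk neutrality and limited liability, and the necessity part of our two-player result is in that spirit. Xia (2026) and Whitmeyer and Zhao (2026) obtain other orders by capping payments. Our limit problem has no cap, and Blackwell's order comes back only because a player's own signal cannot be used to pay her.

Ely, H\"orner, and Olszewski (2005, henceforth EHO) characterize limit belief-free payoffs for two players. We use their regimes and programs, and the sufficiency part of our two-player result is a short application of their method. For more players, Yamamoto (2009) gives a characterization as the noise vanishes, and Yamamoto (2012) treats the larger class of belief-free review strategies under conditional independence. Our formula has the same shape as his. To our knowledge, it is the first for belief-free equilibria with three or more players and fixed, possibly correlated, noise. Sugaya's (2022) folk theorem allows such noise but uses equilibria that are not belief-free. Our proof borrows the block structure of H\"orner and Olszewski (2006), the transfers based on third parties' signals of Kandori and Matsushima (1998), Blackwell's (1956) approachability rule, and Rabin's (1983) use of a random threshold to reach agreement.

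Mailath, Matthews, and Sekiguchi (2002) and Sugaya and Wolitzky (2018) show that better information can hurt when incentives rest on what players do not know. That force is absent from belief-free equilibria, and the Blackwell improvements that we consider never hurt.

Sections \ref{sec:model} and \ref{sec:compare} give the model and the information orders. Section \ref{sec:main} contains the main result and the example. Section \ref{sec:ident} treats identifiable actions. Section \ref{sec:nash} shows that admitting all Nash equilibria does not restore monotonicity, and Section \ref{sec:concl} concludes.

\section{Model}\label{sec:model}

There are $N\ge2$ players, with finite action sets $A_i$, payoffs $u_i:A\to\R$, and a common discount factor $\delta\in(0,1)$. A \emph{monitoring structure} $\Pi=(Y,\pi)$ consists of finite signal sets $Y_i$ and full-support distributions $\pi(\cdot|a)$ on $Y=\prod_iY_i$. The payoffs $u$ are held fixed when $\Pi$ changes.

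Each period $t=0,1,\dots$ starts with a public draw $\xi^t$, which is i.i.d.\ uniform. The players then act, and player $i$ observes only $z_i^t=(a_i^t,y_i^t)\in Z_i=A_i\times Y_i$. Her history $h_i$ lists her past observations and the public draws so far. She maximizes her average discounted payoff.

A strategy profile $\sigma$ is a \emph{belief-free equilibrium} (BFE) if $\sigma_i|_{h_i}$ is a best response to $\sigma_{-i}|_{h_{-i}}$ for every $i$ and every profile of histories with the same public draws. Let $E^\delta(\Pi)$ be the set of BFE payoffs. The \emph{limit BFE payoff set} is the closed set
\[
E^*(\Pi)=\Big\{v\in\R^N:\lim_{\delta\to1}\operatorname{dist}(v,E^\delta(\Pi))=0\Big\}.
\]

A \emph{regime} is a nonempty product set $\cA=\prod_i\cA_i\subseteq A$. As in EHO, $\sigma$ is a BFE if and only if there are regimes $\cA^t$, determined by the public draws, and bounded functions $W_i$ such that player $i$ uses only actions in $\cA_i^t$ in period $t$, and
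\begin{equation}\label{eq:bellman}
W_i(h_{-i})\ge(1-\delta)u_i(a_i,\sigma_{-i}(h_{-i}))+\delta\,\E[W_i(h_{-i},z_{-i},\xi^{t+1})\mid a_i,\sigma_{-i}(h_{-i})]
\end{equation}
for all $h_{-i}$ and $a_i$, with equality if $a_i\in\cA_i^t$. For necessity, let $W_i$ be the best-response value and let $\cA_i^t$ collect the actions used after some private history. The right-hand side is then the payoff from playing $a_i$ and returning to $\sigma_i$. For sufficiency, iterate \eqref{eq:bellman}.

The condition remains sufficient if histories are replaced by internal states that the players update with private randomization. By Kuhn's theorem, such a strategy is equivalent to a behavior strategy whose continuation after any history is a mixture of continuations from internal states. A best response to each of these is a best response to the mixture.

\section{Comparison of Private Monitoring Structures}\label{sec:compare}

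An \emph{experiment} on a finite set $\Omega$ is a map $F:\Omega\to\Delta(S)$, where $S$ is finite and each signal has positive probability for some $\omega$.

\begin{defn}[Kim and Obara]
$F$ is a \emph{weighted garbling} of $F':\Omega\to\Delta(S')$ if there are numbers $\Phi(s|s')\ge0$ such that
\[
F(s|\omega)=\sum_{s'\in S'}\Phi(s|s')F'(s'|\omega)\quad\text{for all }s,\omega.
\]
It is a \emph{Blackwell garbling} of $F'$ if, in addition, all the weights $\sum_s\Phi(s|s')$ can be taken to equal one.
\end{defn}

For example, let $F'$ reveal $\omega$ with probability $\epsilon>0$ and reveal nothing otherwise. Every $F$ is a weighted garbling of $F'$. But a given informative $F$ is not a Blackwell garbling of $F'$ when $\epsilon$ is small.

An \emph{environment} for $\Omega$ consists of a stage game, finite sets $Y_2,\dots,Y_N$, and full-support distributions $\rho(\cdot|a)$ on $\Omega\times Y_{-1}$. If player 1 observes the hidden outcome $\omega$ through $F$, the monitoring structure $\Pi_F$ is given by $Y_1=S$ and
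\[
\pi(y|a)=\sum_{\omega}\rho(\omega,y_{-1}|a)F(y_1|\omega).
\]

\begin{defn}
$F'\succeq_NF$ if $E^*(\Pi_F)\subseteq E^*(\Pi_{F'})$ in every $N$-player environment.
\end{defn}

Our positive results allow more general changes in monitoring.

\begin{defn}\label{def:wg}
$\Pi$ is a \emph{weighted garbling} of $\Pi'$ if, for every $i$ and $a_{-i}$, the experiment that maps $a_i$ to the distribution of $y_{-i}$ under $\Pi$ is a weighted garbling of the corresponding experiment under $\Pi'$.
\end{defn}

If $F$ is a weighted garbling of $F'$, then $\Pi_F$ is a weighted garbling of $\Pi_{F'}$. In fact, applying $\Phi$ to player 1's coordinate shows that the pooled signals of \emph{every} group of players are ranked by weighted garbling, as experiments about the whole action profile. So the negative results below do not hinge on the details of Definition \ref{def:wg}.

\section{Weighted Garbling and the Limit BFE Payoff Set}\label{sec:main}

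\subsection{A Bound on BFE Payoffs}

We combine the scores of Fudenberg and Levine (1994) with EHO's regimes. For $\lambda\in\R^N\setminus\{0\}$, let $k(\lambda,\cA)$ be the supremum of $\lambda\cdot v$ over $v\in\R^N$, $\alpha\in\prod_i\Delta(\cA_i)$, and transfers $x_i:Z_{-i}\to\R$, subject to
\begin{gather}
v_i\ge u_i(a_i,\alpha_{-i})+\E[x_i(z_{-i})\mid a_i,\alpha_{-i}]\ \text{ for all }a_i,\text{ with equality on }\cA_i,\label{eq:IC}\\
\textstyle\sum_i\lambda_ix_i(z_{-i})\le0\ \text{ for all }z.\label{eq:F}
\end{gather}
Here \eqref{eq:IC} is imposed for every player. Imposing it for player $i$ alone gives EHO's programs: $M_i(\cA)$ is the supremum of $v_i$ subject to \eqref{eq:IC} and $x_i\le0$, and $m_i(\cA)$ is the infimum of $v_i$ subject to \eqref{eq:IC} and $x_i\ge0$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

For a distribution $p$ over regimes, write $p\cdot M_i=\sum_{\cA:p(\cA)>0}p(\cA)M_i(\cA)$, and similarly for $m_i$ and $k$. Let
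\[
V(p)=\sum_\cA p(\cA)\operatorname{co}u(\cA),\qquad
\cQ(p;\Pi)=V(p)\cap\prod_i[p\cdot m_i,\ p\cdot M_i],
\]
and let $\cQ(\Pi)=\bigcup_p\cQ(p;\Pi)$.

\begin{lem}\label{lem:bound}
If $v\in E^\delta(\Pi)$, there is $p$ such that $\lambda\cdot v\le p\cdot k(\lambda,\cdot)$ for all $\lambda$. In particular, $E^\delta(\Pi)\subseteq\cQ(\Pi)$.
\end{lem}

\begin{proof}
Take a BFE with payoff $v$. Given the public draws up to $t$, let $g_t=\max_h\lambda\cdot W(h)$, where $W(h)=(W_i(h_{-i}))_i$, and let $h$ be a maximizer. Let $w_i(z_{-i})$ be the expectation of $W_i(h_{-i},z_{-i},\xi^{t+1})$ over $\xi^{t+1}$. Choose $\bar w\in\R^N$ with $\lambda\cdot\bar w=\E[g_{t+1}|\xi^0,\dots,\xi^t]$. Then $\lambda\cdot w(z)\le\lambda\cdot\bar w$ for all $z$. By \eqref{eq:bellman}, the value $(W(h)-\delta\bar w)/(1-\delta)$, the profile $\sigma(h)$, and the transfers $\delta(w-\bar w)/(1-\delta)$ satisfy \eqref{eq:IC} and \eqref{eq:F}. Hence $g_t\le(1-\delta)k(\lambda,\cA^t)+\delta\lambda\cdot\bar w$. Iterating gives
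\begin{equation}\label{eq:gt}
\E g_t\le p_t\cdot k(\lambda,\cdot),\qquad\text{where }p_t(\cA)=(1-\delta)\sum_{s\ge t}\delta^{s-t}\Pr(\cA^s=\cA).
\end{equation}
Take $p=p_0$. The last claim holds because $k(\lambda,\cA)\le\max_{a\in\cA}\lambda\cdot u(a)$, and because the scores in the two directions of the $i$th axis are at most $M_i(\cA)$ and $-m_i(\cA)$.
\end{proof}

\begin{lem}\label{lem:mono}
If $\Pi$ is a weighted garbling of $\Pi'$, then every $M_i(\cA)$ is weakly larger and every $m_i(\cA)$ is weakly smaller under $\Pi'$. Hence $\cQ(p;\Pi)\subseteq\cQ(p;\Pi')$.
\end{lem}

\begin{proof}
As in Kim and Obara (2025), let $x_i'(a_{-i},y'_{-i})=\sum_{y_{-i}}\Phi(y_{-i}|y'_{-i})x_i(a_{-i},y_{-i})$, where $\Phi$ is the matrix for $i$ and $a_{-i}$. This preserves the sign restriction and the expected transfer at every action profile.
\end{proof}

With two players, these programs are all that matters, and no dimensionality condition is needed.

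\begin{prop}\label{prop:two}
If $N=2$ and $\Pi$ is a weighted garbling of $\Pi'$, then $E^\delta(\Pi)\subseteq E^*(\Pi')$ for every $\delta$. Hence $E^*(\Pi)\subseteq E^*(\Pi')$.
\end{prop}

\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $F$ and $F'$ be experiments on $\Omega$.
\begin{enumerate}
\item[(i)] $F'\succeq_2F$ if and only if $F$ is a weighted garbling of $F'$.
\item[(ii)] For $N\ge3$, $F'\succeq_NF$ if and only if $F$ is a Blackwell garbling of $F'$.
\end{enumerate}
Moreover, whenever the relevant garbling condition fails, there are an $N$-player environment, a number $c>0$, and a payoff $v\in\bigcap_{\delta\ge1/2}E^\delta(\Pi_F)$ such that
\[
\sum_iv_i'\le\sum_iv_i-c\qquad\text{for every }\delta\in(0,1)\text{ and }v'\in E^\delta(\Pi_{F'}).
\]
\end{thm}

We first describe the idea. Call a function $B$ of the signal profile \emph{decomposable} if $B(y)=-\sum_ix_i(y_{-i})$ for some functions $x_i$. In direction $(1,\dots,1)$, the surplus destroyed by an incentive scheme is nonnegative and decomposable. We find one such function under $F$ whose expectations can be matched under $F'$ only if Blackwell's condition holds. We then build a game in which any equally efficient scheme has to match them.

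For a function $B$ on $S\times Y_{-1}$, write $(FB)(\omega,y_{-1})=\sum_sF(s|\omega)B(s,y_{-1})$, and similarly for $F'$. Let
\[
\mathcal K'=\{F'B':\ B'\ge0\text{ is decomposable on }S'\times Y_{-1}\}.
\]
This convex cone is polyhedral, hence closed, and it contains the nonnegative constants.

\begin{lem}\label{lem:cycle}
Let $N=3$ and $S=Y_2=Y_3=\{1,\dots,n\}$ with $n\ge2$. The function
\begin{equation}\label{eq:cycle}
B(y)=\one\{y_2<y_3\}+\one\{y_3\le y_1\}+\one\{y_1<y_2\}-1
\end{equation}
is nonnegative and decomposable. If $FB\in\mathcal K'$, then $F$ is a Blackwell garbling of $F'$.
\end{lem}

\begin{proof}
Each term omits a coordinate, and the three inequalities cannot all fail. This proves the first claim. Let $t^+=t+1$ for $t<n$, and let $n^+=1$. Direct substitution gives
\[
B(s,t,t)=0,\qquad B(s,t^+,t)=\one\{s=t\}.
\]
Suppose that $F'B'=FB$, where $B'(s',y_2,y_3)=f_1(y_2,y_3)+f_2(s',y_3)+f_3(s',y_2)\ge0$. The first identity forces $B'(s',t,t)=0$ for all $s'$ and $t$. Put $\Phi(t|s')=B'(s',t^+,t)\ge0$. The second identity gives $\sum_{s'}\Phi(t|s')F'(s'|\omega)=F(t|\omega)$. The weight of $s'$ is
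\[
\sum_t\Phi(t|s')=\sum_t\big[B'(s',t^+,t)-B'(s',t,t)\big]=\sum_t\big[f_1(t^+,t)-f_1(t,t)\big],
\]
because the $f_2$ terms cancel and the $f_3$ terms telescope around the cycle. So the weight does not depend on $s'$. Its expectation is one, so it equals one.
\end{proof}

The next lemma builds a given incentive scheme into the stage game.

\begin{lem}\label{lem:vote}
Suppose that each action $a_i=(e_i,r_i)$ consists of an effort $e_i$ and a vote $r_i\in Y_i$, that $\pi$ depends only on efforts, and that
\begin{equation}\label{eq:vote}
u_i(a)=\tilde u_i(e)+2x_i(r_{-i}).
\end{equation}
Let $B=-\sum_ix_i$ vanish at some $r^0$. Let $e^*$ be a pure Nash equilibrium of the one-shot game with payoffs $\tilde u_i(e)+\E[x_i(y_{-i})|e]$. Then some $v\in\bigcap_{\delta\ge1/2}E^\delta(\Pi)$ has $\sum_iv_i=\sum_i\tilde u_i(e^*)-\E[B(y)|e^*]$.
\end{lem}

\begin{proof}
The players always choose $e^*$, and they vote $r^0$ in period $0$. In each later period, with public probability $1/(2\delta)$ each player votes her most recent signal, and otherwise they vote $r^0$. A player's vote affects neither her own payoff nor any signal. After any history, her effort affects her payoff only through $\tilde u_i(e)+\delta\cdot\frac1{2\delta}\cdot2\E[x_i|e]$. So the profile is a BFE. Its payoff is $\tilde u(e^*)+\E[x|e^*]+x(r^0)$.
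\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Sufficiency.} Part (i) follows from Proposition \ref{prop:two}. In part (ii), player 1 privately garbles each $F'$-signal into an $F$-signal and follows her old strategy, with the simulated history as her internal state. Condition \eqref{eq:bellman} is unchanged for every player, so $E^\delta(\Pi_F)\subseteq E^\delta(\Pi_{F'})$.

\emph{Necessity.} Suppose that the garbling condition fails. Then $|S|\ge2$. It is enough to treat $N\in\{2,3\}$, since further players can be given one action, one signal, and zero payoffs.

If $N=3$, take $Y_2$, $Y_3$, and $B$ from Lemma \ref{lem:cycle}. If $N=2$, let $Y_2$ be a singleton and let $B=\one\{y_1=s\}$, where $F(s|\cdot)$ is not a nonnegative combination of the vectors $F'(s'|\cdot)$. In both cases $B=-\sum_ix_i$ is nonnegative and decomposable, $B$ vanishes somewhere, and $FB\notin\mathcal K'$. Since $\mathcal K'$ is closed, $FB+2c\notin\mathcal K'$ for some $c>0$. Since it contains the nonnegative constants,
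\begin{equation}\label{eq:gap}
FB+t\in\mathcal K'\quad\Longrightarrow\quad t>2c.
\end{equation}
Let $\mu$ be the uniform distribution on $\Theta=\Omega\times Y_{-1}$, write $\mu[f]$ for the mean of $f$, and put $\beta=\mu[FB]\ge0$. Choose $\eta\in(0,1/3)$ with $(1-3\eta)(\beta+2c)\ge\beta+c$.

\emph{The environment.} Each player chooses an effort $e_i\in\{0\}\cup\Theta$ and a vote. Player 1 votes in $S$, and player $i\ne1$ votes in $Y_i$. Effort $\theta\in\Theta$ shifts probability toward the outcome $\theta$:
\[
\rho(\theta|e)=\mu(\theta)+\eta\sum_{i:e_i\ne0}\big(\one\{e_i=\theta\}-\mu(\theta)\big)\ \ge\ (1-3\eta)\mu(\theta).
\]
Payoffs are given by \eqref{eq:vote}, with
\[
\tilde u_i(e)=g_i(e_i)-D\sum_{j\ne i}\one\{e_j\ne0\},\qquad g_i(0)=0,\qquad g_i(\theta)=-\eta\big(Fx_i(\theta)-\mu[Fx_i]\big).
\]
The votes contribute $-2B(r)\le0$ to the total payoff. So we can take $D$ large enough that
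\begin{equation}\label{eq:total}
\sum_iu_i(a)\le-(\beta+c)\,\#\{i:e_i\ne0\}\quad\text{for all }a.
\end{equation}
Under $\Pi_F$, the sum $\tilde u_i(e)+\E[x_i|e]$ does not depend on $e_i$. Lemma \ref{lem:vote} with $e^*=0$ gives $v$ with $\sum_iv_i=-\beta$.

\emph{The bound under $\Pi_{F'}$.} Let $(v',\alpha,x')$ satisfy \eqref{eq:IC} and \eqref{eq:F} for $\lambda=(1,\dots,1)$ and some regime. By Lemma \ref{lem:bound}, it suffices to show that $\sum_iv_i'\le-\beta-c$. Put $B'(a,y)=-\sum_ix_i'(z_{-i})\ge0$, so that
\[
\sum_iv_i'=\sum_iu_i(\alpha)-\E[B'|\alpha].
\]
If some $\alpha_i$ gives probability zero to effort $0$, the claim follows from \eqref{eq:total}. Suppose otherwise. Average over actions by setting
\[
\bar x_i(y_{-i})=\sum_{a_{-i}}\alpha_{-i}(a_{-i})x_i'(a_{-i},y_{-i}),\qquad
\bar B=-\sum_i\bar x_i=\sum_a\alpha(a)B'(a,\cdot).
\]
Then $\bar B$ is nonnegative and decomposable. Let $\beta'=\mu[F'\bar B]$.

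Each player $i$ has an optimal action of the form $(0,r_i)$. Switching to $(\theta,r_i)$ changes $\rho$ by the same amount whatever $a_{-i}$ is. Hence \eqref{eq:IC} gives
\[
g_i(\theta)+\eta\big(F'\bar x_i(\theta)-\mu[F'\bar x_i]\big)\le0.
\]
Summing over $i$ yields $FB(\theta)-\beta\le F'\bar B(\theta)-\beta'$ for every $\theta$. Both sides have mean zero under $\mu$, so equality holds everywhere. Thus $FB+(\beta'-\beta)\in\mathcal K'$, and \eqref{eq:gap} gives $\beta'>\beta+2c$. Finally, $B'\ge0$ and $\rho\ge(1-3\eta)\mu$ imply
\[
\E[B'|\alpha]\ge(1-3\eta)\beta'\ge\beta+c.
\]
Since $\sum_iu_i(\alpha)\le0$ by \eqref{eq:total}, the claim follows.
\end{proof}

A lack of full dimensionality is not the cause of the failure. Give each player a costless, unmonitored option to lower the next player's payoff by one. The bound under $\Pi_{F'}$ is unaffected, and $E^\delta(\Pi_F)$ now contains the cube $v-[0,1]^N$.

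\subsection{Example}

Three players choose efforts in $\{C,D\}$ and votes in $\{c,d\}$. Let $g=18/25$ and
\[
\tilde u_i(e)=\tfrac{1+g}{2}\,\#\{j\ne i:e_j=C\}-g\,\one\{e_i=C\}.
\]
This is a Prisoners' Dilemma whose total payoff is the number of cooperators. Under $\Pi$, the signal profile in $\{c,d\}^3$ has distribution $P$ if all cooperate and $Q$ otherwise. Both distributions are symmetric in the players. Let $U$ be the event that the three signals agree, and suppose that $Q(U)>P(U)$. Payoffs are given by \eqref{eq:vote}, with
\[
x_i(r_j,r_l)=-\frac\beta2\Big(\one\{r_j=r_l\}-\frac13\Big),\qquad\beta=\frac{3g}{Q(U)-P(U)}.
\]
So a player is fined when the other two vote alike. Since $-\sum_ix_i=\beta\one_U$, surplus is destroyed only by a unanimous vote. The efficient total payoff is $3$. Mutual defection with a split vote is a static equilibrium with total payoff $0$.

\begin{prop}\label{prop:pd}
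\leavevmode
\begin{enumerate}
\item[(i)] Let the signals be independent, each equal to $d$ with probability $0.75$ under $P$ and $0.95$ under $Q$. For $\delta\ge1/2$, some BFE under $\Pi$ has total payoff $3/4$. Obtain $\Pi'$ by changing these probabilities to $0.74$ and $0.96$, and letting each player see her signal independently with probability $\epsilon\in(0,1/2]$. At every $\delta$, every BFE under $\Pi'$ has total payoff at most $0$.
\item[(ii)] For every $\epsilon\in(0,1)$ and $\zeta>0$, there are $P$ and $Q$ with the following properties. For $\delta\ge1/2$, some BFE under $\Pi$ has total payoff above $3-\zeta$. If each player instead sees her signal independently with probability $\epsilon$, then at every $\delta$ every BFE has total payoff at most $0$.
\end{enumerate}
\end{prop}

In both parts, $\Pi$ is a weighted garbling of the new structure, with weight $1/\epsilon$ on each observed signal and weight $0$ on a missing one. In (i), the garbling reports $d$ with probability $217/220$ after $d$ and $17/220$ after $c$.

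\begin{proof}
By symmetry, a defection from $CCC$ lowers $\E x_i$ by $\beta(Q(U)-P(U))/3=g$. So Lemma \ref{lem:vote} gives the total payoff $3-\beta P(U)$ under $\Pi$.

Let $P'$ and $Q'$ be the new signal distributions, including the missing signals. We claim that the upper bound holds provided that
\begin{equation}\label{eq:LR}
Q'[B]-P'[B]\le g\,P'[B]\quad\text{for every nonnegative decomposable }B.
\end{equation}
Take $(v,\alpha,x')$ satisfying \eqref{eq:IC} and \eqref{eq:F} for $\lambda=(1,1,1)$, and put $B=-\sum_ix_i'$. By defecting for sure, player $i$ gains $g\alpha_i(C)$ and makes the signal distribution $Q'$, whatever the others do. Summing the three incentive constraints gives
\[
g\sum_i\alpha_i(C)\le\sum_{a:e=CCC}\alpha(a)\big(Q'[B(a,\cdot)]-P'[B(a,\cdot)]\big)\le g\,\E[B|\alpha].
\]
Hence $\sum_iv_i\le\sum_i\alpha_i(C)-\E[B|\alpha]\le0$, and Lemma \ref{lem:bound} proves the claim.

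To check \eqref{eq:LR}, let $B_J\ge0$ be the value of $B$ when exactly the players in $J$ see their signals. Decomposability gives $B_{123}=\sum_{|J|=2}B_J-\sum_{|J|=1}B_J+B_\emptyset$. Given the underlying signals, the expectation of $B$ is therefore
\begin{equation}\label{eq:erase}
\epsilon^2\sum_{|J|=2}B_J+\epsilon(1-2\epsilon)\sum_{|J|=1}B_J+\big(\epsilon^3+(1-\epsilon)^3\big)B_\emptyset.
\end{equation}

(i) Here $P(U)=7/16$, $Q(U)=343/400$, and $\beta=36/7$, so $3-\beta P(U)=3/4$. For $\epsilon\le1/2$, each term in \eqref{eq:erase} is nonnegative and involves at most two signals. So $Q'[B]\le(96/74)^2P'[B]$, and $(96/74)^2<1.69<1+g$.

(ii) Let $\gamma=g(1-\epsilon)^2/5$ and $\tau\in(0,1/2]$. Let $P$ give probability $\tau/2$ to each unanimous profile and $(1-\tau)/6$ to each other profile. Let $Q$ equal $P$ with probability $1-\gamma$ and the point mass at $ddd$ with probability $\gamma$. The total payoff $3-3g\tau/(\gamma(1-\tau))$ exceeds $3-\zeta$ for small $\tau$. Every value of one or two signals has $P$-probability at least $1/6$, so $|Q[B_J]-P[B_J]|\le5\gamma P[B_J]$ for $|J|\le2$. By \eqref{eq:erase},
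\[
Q'[B]-P'[B]\le5\gamma\sum_{|J|\in\{1,2\}}\epsilon^{|J|}P[B_J]\le\frac{5\gamma}{(1-\epsilon)^2}P'[B]=g\,P'[B].\qedhere
\]
\end{proof}

Unanimity is an event about three signals that can be detected by adding functions of two. Once signals are missing at least half the time, \eqref{eq:erase} shows that no such advantage remains. The effect resembles the detection loophole in Bell tests (Pearle, 1970).

\section{Monotonicity with Identifiable Actions}\label{sec:ident}

In the games above, the signals do not reveal who deviated. We now rule this out.

\begin{assumption}\label{ass:id}
Every player has at least two actions. For all $j\ne l$ and every $\varphi:A_j\to\R$, there is an \emph{estimator} $\hat\varphi:Z_l\to\R$ with $\E[\hat\varphi(z_l)|a]=\varphi(a_j)$ for all $a\in A$.
\end{assumption}

Such estimators exist if each player receives a separate full-rank signal of each opponent's action, however noisy. They also exist for generic $\pi$ when $|Y_l|\ge|A_{-l}|$ for all $l$.

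\begin{thm}\label{thm:formula}
Let $N\ge3$. Suppose that $\Pi'$ satisfies Assumption \ref{ass:id} and that $\cQ(p;\Pi')$ has nonempty interior for some $p$. Then
\[
E^*(\Pi')=\cQ(\Pi').
\]
Consequently, if $\Pi$ is a weighted garbling of $\Pi'$, then $E^*(\Pi)\subseteq E^*(\Pi')$.
\end{thm}

\begin{proof}
See Appendix \ref{app:formula}.
\end{proof}

Under Assumption \ref{ass:id}, a third player's signal can govern transfers between any two others. Surplus then has to be destroyed only in the coordinate directions, where Lemma \ref{lem:mono} applies.

The difficulty is to attain the bound. The transfer $x_i$ pools the observations of all of $i$'s opponents, who can share them only through noisy actions. Moreover, a BFE must give exact incentives even after histories in which every message was misread. We insure against those histories with terms whose mean is zero whatever player $i$ does. We then pass the pooled transfer to a single opponent through a rare, heavily weighted report.

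\section{Weighted Garbling and Nash Equilibria}\label{sec:nash}

One may wonder whether monotonicity returns if all equilibria are allowed. The next example shows that it does not. As in Awaya and Krishna (2016), the correlation between private signals carries information.

Player 1 chooses $C$ or $D$ and receives no signal. Players 2 and 3 choose $r_2,r_3\in\{-1,1\}$. The payoffs are $u_1=4r_2r_3-\one\{a_1=C\}$ and $u_2=u_3=\one\{a_1=C\}$. Under $\Pi$, the signals $y_2$ and $y_3$ are each uniform on $\{-1,1\}$, with $\E[y_2y_3]=1/2$ after $C$ and $\E[y_2y_3]=0$ after $D$. Under $\Pi_\epsilon$, each is seen independently with probability $\epsilon\in(0,1)$. The two structures are weighted garblings of each other.

\begin{prop}
For $\delta\ge1/2$, some BFE under $\Pi$ gives players 2 and 3 the payoff $1$. At every $\delta$, every Nash equilibrium under $\Pi_\epsilon$ gives them at most $2\epsilon$.
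\end{prop}

\begin{proof}
Under $\Pi$, let players 2 and 3 play their most recent signals. They are always indifferent, and $C$ is always optimal for player 1 because $2\delta\ge1$.

Under $\Pi_\epsilon$, let $f_2$ and $f_3$ be functions of the two players' observations in one period, and put $d_j=(f_j(1)-f_j(-1))/2$. Their covariance is $\epsilon^2d_2d_3/2$ after $C$ and zero after $D$, while $\operatorname{Var}f_j\ge\epsilon d_j^2$. So the maximal correlation between the two observations is at most $\epsilon/2$. By Witsenhausen (1975), the maximal correlation between the two sides of a sequence of independent pairs is the largest maximal correlation of a single pair.

Condition on the public draws and on player 1's sequence of actions. The signal pairs are then independent across periods, so $\operatorname{Cov}(r_2^t,r_3^t)\le\epsilon/2$. The covariance is zero if she always plays $D$, and the means of $r_2^t$ and $r_3^t$ do not depend on her actions. Always playing $D$ thus costs her at most $2\epsilon$. It saves her the discounted frequency of $C$, which is the payoff of players 2 and 3.
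\end{proof}

\section{Conclusion}\label{sec:concl}

For belief-free equilibria with public randomization, the exact order on a player's experiment is weighted garbling with two players and Blackwell garbling with three or more. Identifiable actions, together with an interiority condition, restore monotonicity in the weaker order.

Our negative results apply to stochastic games, since a repeated game is a stochastic game with one state. Our positive results are proved only for repeated games. With action-dependent transitions, the state is a public signal on which the regime can depend, and a characterization would have to take this into account.

\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

Fix a BFE under $\Pi$ with payoff $v$. Let $\underline W_i^t$ and $\overline W_i^t$ be the smallest and largest values of $W_i$ in period $t$, given the public draws. By \eqref{eq:gt},
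\[
p_t\cdot m_i\le\E\underline W_i^t\le\E\overline W_i^t\le p_t\cdot M_i,
\]
and both middle terms equal $v_i$ at $t=0$. For small $\epsilon>0$, let $p=(1-\epsilon)\sum_t\epsilon^tp_t$. It has the same support as $p_0$ and tends to $p_0$ as $\epsilon\to0$.

Under $\Pi'$, draw the regimes i.i.d.\ from $p$. For each $i$ and each discount factor $\delta'$ near one, we construct a strategy of the opponent $j$ that uses only regime actions, satisfies \eqref{eq:bellman} for $i$, and gives $i$ a value near $v_i$. The two strategies together form a BFE.

\emph{Case 1: $\E\underline W_i^t<\E\overline W_i^t$ for some $t$.} The interval $(p\cdot m_i,\,p\cdot M_i)$ is nonempty, and it contains a point $w$ that tends to $v_i$ as $\epsilon\to0$. By Lemma \ref{lem:mono}, for $b\in\{-1,1\}$ there are solutions $(v_i^{b,\cA},\alpha_j^{b,\cA},x_i^{b,\cA})$ of \eqref{eq:IC} under $\Pi'$ with $b\,x_i^{b,\cA}\le0$, whose averages $w^b=\sum_\cA p(\cA)v_i^{b,\cA}$ satisfy $w^{-1}<w<w^{1}$. As in EHO, player $j$ uses two states. In state $b$ and regime $\cA$, she plays $\alpha_j^{b,\cA}$ and then switches state with probability
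\[
\frac{1-\delta'}{\delta'}\cdot\frac{|x_i^{b,\cA}(z_j)|}{w^1-w^{-1}}.
\]
Then \eqref{eq:bellman} holds with the values $(1-\delta')v_i^{b,\cA}+\delta'w^b$. A suitable random initial state gives player $i$ the value $w$.

\emph{Case 2: $\underline W_i^t=\overline W_i^t$ almost surely for all $t$.} The continuation term in \eqref{eq:bellman} does not depend on $a_i$. So, almost surely, the actions in $\cA_i^t$ are static best responses to $\sigma_j(h_j)$. Let $\alpha_j^\cA$ be the expected discounted average of $j$'s equilibrium mixed actions over the periods with regime $\cA$. All actions in $\cA_i$ are best responses to $\alpha_j^\cA$, and $v_i=\sum_\cA p_0(\cA)\max_{a_i}u_i(a_i,\alpha_j^\cA)$. Let $j$ play $\alpha_j^\cA$ whenever the regime is $\cA$. Player $i$'s value tends to $v_i$ as $\epsilon\to0$.

Hence $v\in E^*(\Pi')$. The second claim follows because $E^*(\Pi')$ is closed. \qed

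\subsection{Proof of Theorem \ref{thm:formula}}\label{app:formula}

All objects refer to $\Pi'$. By Assumption \ref{ass:id}, there is $x_i^0:Z_{-i}\to\R$ with $\E[x_i^0|a]=-u_i(a)$ for all $a$: given $a_{-i}$, use an opponent's estimator of $-u_i(\cdot,a_{-i})$. Hence all $M_i(\cA)$ and $m_i(\cA)$ are finite, and $\cQ$ is compact. Lemma \ref{lem:bound} gives $E^*\subseteq\cQ$. Once equality is proved, the last claim of the theorem follows from Lemmas \ref{lem:bound} and \ref{lem:mono}.

The set $\{(p,v):v\in\cQ(p)\}$ is convex, and some $\cQ(p)$ has nonempty interior. So $\bigcup_p\operatorname{int}\cQ(p)$ is dense in $\cQ$. It remains to show that each $v\in\operatorname{int}\cQ(p)$ belongs to $E^\delta$ for all $\delta$ near one. We subtract constants from the payoffs so that $v=0$.

\medskip\noindent\textbf{Step 1: A finite family of schemes.}
We first show that $p\cdot k(\lambda,\cdot)>0$ for every unit vector $\lambda$. In the two directions of the $i$th axis, the scores equal $M_i$ and $-m_i$, since each $j\ne i$ can be given $x_j^0$. The claim then follows from $p\cdot m_i<0<p\cdot M_i$.

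Suppose that $\lambda$ has at least two nonzero coordinates, and let $a$ maximize $\lambda\cdot u$ on $\cA$. For each $i$, choose $j\ne i$ with $\lambda_j\ne0$, and choose $l\notin\{i,j\}$. Let $f(z_l)$ be an estimator of $u_i(a)-u_i(\cdot,a_{-i})$. Add $f$ to $x_i$ and $-\lambda_if/\lambda_j$ to $x_j$. When $i$ plays $a_i$, the mean of $f$ is zero whatever $j$ does. The resulting transfers therefore make every player indifferent among all her actions at $a$, and $\lambda\cdot x=0$. So $p\cdot k(\lambda,\cdot)=\max_{w\in V(p)}\lambda\cdot w>0$.

For each unit vector $\lambda$, we can thus choose solutions $(v^\cA,\alpha^\cA,x^\cA)$ of \eqref{eq:IC} such that
\[
\lambda\cdot\Big(x^{\cA}(z)+w-\sum_{\cA'}p(\cA')v^{\cA'}\Big)<0\quad\text{for all }\cA,z
\]
at $w=0$. These inequalities persist when $(\lambda,p,w)$ moves slightly. By compactness of the sphere, finitely many choices cover all directions, and they still do so for a nearby rational $p$ and all small $w$.

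List the regimes, with repetitions, as $\cA^1,\dots,\cA^d$ in these rational proportions. We have obtained $\eta>0$ and finitely many \emph{schemes} $(v^t,\alpha^t,x^t)_{t\le d}$ that satisfy \eqref{eq:IC} for these regimes. To every $\lambda\in\R^N$ we can assign a scheme such that
\begin{equation}\label{eq:scheme}
\lambda\cdot\big(x^t(z)+2\eta b-\bar v\big)\le0\quad\text{for all }t,\ z,\text{ and }b\in\{-1,1\}^N,
\end{equation}
where $\bar v=\frac1d\sum_tv^t$. We extend regimes and schemes periodically in $t$. Below, $C$ denotes constants that depend only on the game, the estimators, and this family.

\medskip\noindent\textbf{Step 2: Play in a block.}
Player $i+1$ (modulo $N$) is the \emph{referee} of player $i$ and privately holds a bit $b_i\in\{-1,1\}$. Player $i$'s value at the start of a block will be $\eta b_i$. We split each public draw into as many independent draws as are needed. Fix distinct actions $a_j^0,a_j^1$ for each $j$. For $l\ne j$, let $\chi_{lj}(z_l)$ be an estimator of $\one\{a_j=a_j^1\}$, and let $\chi_{jj}$ be this indicator itself.

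To \emph{broadcast} a binary digit $q$, player $j$ plays $a_j^q$ for $n$ periods, while each other player $l$ plays $a_l^0$. The regime in these periods is $A$. Afterwards, a public threshold is drawn uniformly from $[0,1)$. Each player $l$, including $j$, records $1$ if the average of $\chi_{lj}$ over the $n$ periods exceeds the threshold, and $0$ otherwise. An element of a finite set is broadcast digit by digit, and unused strings are read as a fixed element.

A block starts with the referees broadcasting their bits. Each player records a vector $\hat b$ and sets her own vector $X\in\R^N$ to zero. Then come $R$ rounds, each of the following form.
\begin{enumerate}
\item Each player takes the scheme assigned to $\lambda=X$ and plays her part of $\alpha^1,\dots,\alpha^L$, where $L$ is a multiple of $d$. The regimes are $\cA^1,\dots,\cA^L$.
\item A period $\tau\in\{1,\dots,L\}$ is drawn publicly and uniformly, and each player $j$ broadcasts $z_j^\tau$.
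\item Each player adds $x^\tau(\hat z)+2\eta\hat b-\bar v$ to her $X$, using her own scheme and her own records $\hat z$ and $\hat b$.
\end{enumerate}
The block has a fixed length $T\ge RL$, and at most $CR$ digits are broadcast in it. By \eqref{eq:scheme}, every increment of $X$ has a nonpositive inner product with $X$. Hence, on every history,
\begin{equation}\label{eq:X}
\|X\|\le C\sqrt R.
\end{equation}

Player $j$'s \emph{log} $o_j$ consists of the bit that she holds and her observations in the block. It lies in a finite set $O_j$.

\medskip\noindent\textbf{Step 3: A pooled transfer with the right sign.}
We claim that, for suitable $R$, $n$, and $L$, each $i$ has a bounded function $\Psi_i$ of $o_{-i}$ and the block's public draws such that:
\begin{enumerate}
\item[(a)] after every history of the opponents, any strategy that uses regime actions maximizes $\E[\sum_{t<T}u_i(a^t)+\Psi_i]$, even among strategies that observe the opponents' histories;
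\item[(b)] the maximum at the start of the block is $\eta b_iT$;
\item[(c)] $b_i\Psi_i\le-3$ on every history.
\end{enumerate}

Say that the broadcast of a digit \emph{fails} if two players other than $i$ record it differently, or if the sender is not $i$ and departs from her prescribed action. Failure is determined by $o_{-i}$ and the public draws. Until the first failure, the opponents of $i$ share the same $X$ and the same scheme, and their records of $b_i$ and $z_{-i}^\tau$ are correct.

Let $G_i$ be the sum of the following payments. For the $L$ periods of play in a round that starts before any failure, pay
\[
L\big(x_i^\tau(z_{-i}^\tau)+2\eta b_i-\bar v_i\big),
\]
using the opponents' common scheme. For every other period, pay $x_i^0(z_{-i})+2\eta b_i$. Averaged over $\tau$, the first payment equals $\sum_{t\le L}(x_i^t(z_{-i}^t)+2\eta b_i-\bar v_i)$. By \eqref{eq:IC}, regime actions are optimal within these $L$ periods and yield $2\eta b_iL$ in total, whichever scheme is used. Every other period yields $2\eta b_i$ for every action. Thus the value of later parts of the block never depends on current play. So $G_i$ satisfies (a), with initial value $2\eta b_iT$.

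On every history, $|G_i|\le C_0T$ for a constant $C_0$. If no broadcast fails, the payments of the first kind sum to $LX_i$, and \eqref{eq:X} gives
\begin{equation}\label{eq:G}
|G_i|\le C(L\sqrt R+Rn).
\end{equation}

We now insure against failure. Call a random variable \emph{fair} if it is a finite sum of terms, each realized in one period or at one public draw, that have conditional mean zero after every history, whatever $i$ does. Adding a fair variable to her payoff changes neither her incentives nor her initial value.

Consider a digit sent by $j$ and two players $l,l'\ne i$. The differences $\Delta_t=\chi_{lj}(z_l^t)-\chi_{l'j}(z_{l'}^t)$ are bounded and have mean zero under every action profile. Let $\bar\Delta$ be their average over the $n$ periods. Let $J$ indicate that the two records differ, and let $\bar J$ be the expectation of $J$ just before the threshold is drawn. Then
\[
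\bar J\le|\bar\Delta|\le\tfrac12\big(n^{-1/2}+n^{1/2}\bar\Delta^2\big)\le Cn^{-1/2}+n^{-3/2}\sum_{s<t}\Delta_s\Delta_t.
\]
Hence $(J-\bar J)+n^{-3/2}\sum_{s<t}\Delta_s\Delta_t$ is fair and is at least $J-Cn^{-1/2}$. The indicator that a sender other than $i$ departs from her prescribed action in a given period is also fair, since it is zero with conditional probability one. Summing all these variables gives a bounded fair function $H_i$ of $o_{-i}$ and the public draws such that, on every history,
\[
H_i\ge\one\{\text{some broadcast fails}\}-CRn^{-1/2}.
\]

Put $\Psi_i=G_i-b_iT(C_0H_i+\eta)$. It satisfies (a) and (b). Using $|G_i|\le C_0T$ after a failure and \eqref{eq:G} otherwise, we obtain
\[
b_i\Psi_i/T\le C\big(R^{-1/2}+Rn^{-1/2}+n/L\big)-\eta.
\]
Choose $R$, then $n$, then $L$ so large that the right-hand side is at most $-\eta/2$ and $\eta T\ge6$. This gives (c).

\medskip\noindent\textbf{Step 4: Passing the transfer to the referee.}
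After the block, a \emph{report phase} takes place with public probability $\nu$. It has a slot of $n'$ periods for each player $j$ and each $o\in O_j$. In this slot, $j$ plays $a_j^1$ if $o_j=o$ and $a_j^0$ otherwise, while each $l\ne j$ plays $a_l^0$. The regime is $A_j\times\prod_{l\ne j}\{a_l^0\}$. Let $T'$ be the length of the phase. We count time from the start of the block.

Fix $i$, and let $l$ be her referee. For each period $t$ of the report phase, define $f^t(z_l)$ as follows. If $i$ is the sender, it is an estimator of $-u_i(\cdot,a_{-i}^0)$. Otherwise, it is an estimator of $(\max u_i-\min u_i)\one\{a_i=a_i^0\}$. Add a constant, depending on $b_i$, so that $b_if^t\le0$. The opponents' prescribed actions in this phase are determined by $o_{-i}$, and regime actions maximize $\E[u_i+f^t]$ in every period. Let $\Lambda(o_{-i})$ be the resulting expectation of $\sum_{t=T}^{T+T'-1}\delta^t(u_i+f^t-\eta b_i)$. Then $|\Lambda|\le CT'$.

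Choose $\kappa\in(0,1)$ so small that $1+\kappa(\chi_{lj}-1)\ge0$ for all $j$. For $\hat o\in O_{-i}$, define the weight
\[
\Gamma(\hat o)=\prod_{j\ne i}\ \prod_{t\in\text{slot}(j,\hat o_j)}\big[1+\kappa(\chi_{lj}(z_l^t)-1)\big]\ \ge0.
\]
The factors belong to distinct periods. Whatever $i$ does, each has conditional mean $1$ if $\hat o_j=o_j$ and $1-\kappa$ otherwise. So $i$ can never influence the conditional expectation of $\Gamma(\hat o)$. At the start of the phase, this expectation is
\[
K(o_{-i},\hat o)=(1-\kappa)^{n'\#\{j\ne i:\ \hat o_j\ne o_j\}}.
\]
The matrix $K$ tends to the identity as $n'\to\infty$. Fix $n'$ so large that, for every $i$, $K$ is invertible and $K^{-1}$ maps every vector with entries in $[1,\sup|\Psi_i|+2]$ to a nonnegative vector. Then fix $\nu\in(0,1)$ so small that $\nu|\Lambda|\le1$ for every $i$ and $\delta$.

To correct for discounting within the block, let
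\[
\Psi_i^\delta=\Psi_i+\sum_{t<T}(\delta^t-1)\big(x_i^0(z_{-i}^t)+\eta b_i\big).
\]
The variables $\sum_{t<T}\delta^t(u_i-\eta b_i)+\Psi_i^\delta$ and $\sum_{t<T}(u_i-\eta b_i)+\Psi_i$ differ by the fair variable $\sum_{t<T}(\delta^t-1)(u_i+x_i^0)$. Take $\delta$ so close to one that $|\Psi_i^\delta-\Psi_i|\le1$.

Given the block's public draws, consider the vector $o_{-i}\mapsto-b_i(\Psi_i^\delta-\nu\Lambda)$. By (c), its entries lie in $[1,\sup|\Psi_i|+2]$. So it equals $K\psi$ for some $\psi\ge0$. If there is a report phase, set
\[
D_i=-b_i\sum_{t=T}^{T+T'-1}\delta^tf^t(z_l^t)+\frac1\nu\sum_{\hat o\in O_{-i}}\psi(\hat o)\Gamma(\hat o),
\]
and otherwise set $D_i=0$. The referee can compute $D_i$ from what she observes. It is nonnegative and bounded uniformly in $\delta$.

Let $\bar T\in\{T,T+T'\}$ be the length of the block together with any report phase. Suppose that $i$ maximizes the expectation of
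\begin{equation}\label{eq:cyclepay}
\sum_{t<\bar T}\delta^t\big(u_i(a^t)-\eta b_i\big)-b_iD_i.
\end{equation}
In the report phase, regime actions are optimal after every history. At the end of the block, before it is known whether there is a report phase, the remaining terms of \eqref{eq:cyclepay} have the value $\nu\Lambda-b_iK\psi=\Psi_i^\delta$. By (a) and (b), regime actions are also optimal after every history in the block, and the initial value of \eqref{eq:cyclepay} is zero.

\medskip\noindent\textbf{Step 5: The equilibrium.}
After the $\bar T$ periods, the referee of $i$ reverses $b_i$ with probability $(1-\delta)D_i/(2\eta\delta^{\bar T})$, and a new block starts. This is a probability for $\delta$ near one. Assign player $i$ the continuation value $\eta b_i'$, where $b_i'$ is the new bit. Taking the expectation over the reversal, her average discounted payoff is
\[
(1-\delta)\sum_{t<\bar T}\delta^tu_i(a^t)+\delta^{\bar T}\eta b_i-(1-\delta)b_iD_i.
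\]
This equals $\eta b_i$ plus $(1-\delta)$ times \eqref{eq:cyclepay}. So her value at the start of each block is indeed $\eta b_i$, and \eqref{eq:bellman} holds at every profile of the opponents' internal states. Every player uses only regime actions, so the profile is a BFE. Independent uniform initial bits give the payoff $0=v$. \qed

\end{document}
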